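# A Short Proof of the Optimal Sample Complexity of Estimating Structurally Similar Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the recovery of two Ising models on $p$ nodes whose graphs agree on $q$ given nodes. Sihag and Tajer showed that the sample complexity is $\Theta(p^2\log p)$ when the degree or the number of edges is fixed, $q=\Theta(p)$, and the minimum edge weight $\lambda$ is of order $1/p$. A short, self-contained proof is given. Necessity takes one application of the Cauchy–Schwarz inequality. Sufficiency takes a four-term identity and Hoeffding's inequality. The proof allows unknown edge weights, and it gives the rate $\Theta(\lambda^{-2}\log p)$ for every degree and number of edges, provided that the neighborhood weight $\vartheta$ is bounded. Separately, the factor $e^{2\vartheta}$ in the published sufficient conditions is shown to be incorrect, and those conditions are proved with the optimal factor $e^{4\vartheta}$.**

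***Index Terms*—Structure learning, Ising models, sample complexity, double robustness.**

## I. Introduction

The edges of a graphical model record which random variables interact directly. When one system is observed through two sources of data, the two resulting graphs may have a part in common. Sihag and Tajer [1] studied how many samples are needed to recover such a pair exactly.

**The main theorem.** The necessary and sufficient conditions of [1] for Ising models meet in the optimal sample complexity theorem [1, Theorem 5], which we take as the main theorem of that paper. It gives the rate $\Theta(p^2\log p)$ for both the degree-bounded and the edge-bounded class when the weakest edge has weight of order $1/p$. The other edges may be much stronger, and the difficulty is that they can hide a weak edge or imitate one.

**The idea.** To test a pair $(u,v)$, we guess the remaining weights at $u$ and at $v$ and reweight the samples to cancel them. If *either* guess is right, the reweighted correlation is zero for a non-edge and positive for an edge. We therefore maximize over one guess and minimize over the other. For an edge, the maximizer can keep the value large by guessing correctly. For a non-edge, the minimizer can keep it small in the same way. No weight has to be estimated.

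### A. Related Literature

The proof in [1] follows Santhanam and Wainwright [2]. It analyzes a maximum likelihood decoder over a finite list of models with known weights. It bounds the divergence between two models by a matching number, and then counts competing graphs by edit distance and by vertex covers, separately for the two classes. In both papers, the necessary and sufficient conditions differ by a factor of the degree $d$ or the number of edges $k$.

For fixed degree, the upper bound can also be obtained by applying a single-graph method twice. The most elementary one known to us is that of Bresler, Mossel, and Sly [3]. It compares empirical conditional probabilities over candidate neighborhoods, which requires error bounds for ratios and the verification of non-degeneracy conditions. Its constants are exponential in $d$. Interaction screening [4] has better constants but requires restricted strong convexity. The analyses in [5]–[7] need no degree bound, but they scale as $\lambda^{-4}$ and so miss the rate $p^2\log p$. Plain correlation thresholding needs weak interactions [8] and does not cover the class.

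Our proof borrows from several of these works. A max–min search controlled by Hoeffding's inequality appears in [3]. Canceling interactions by exponential weights is the idea of [4], and such weights are expanded into monomials in [7]. Our test function is a rescaled product of two logistic residuals. Its validity when only one guess is right is the double robustness known from odds ratio models [9], [10]. The lower bound uses the single-edge ensemble of [1], [2] with a standard change of measure. The contribution here is the observation that a max–min of a doubly robust statistic decides each edge directly.

### B. Contributions

Sections IV and V contain the whole argument for the main theorem. It treats both classes at once and uses no divergence between competing models, enumeration of graphs, empirical conditional probabilities, or curvature bounds. Its conclusion is stronger than that of [1]: the weights are unknown, and $d$ and $k$ may grow. Like the decoder analyzed in [1], ours is not claimed to be computationally efficient.

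The main theorem is deduced in [1] from the sufficient conditions [1, Theorems 3 and 4]. These are false as stated when $\vartheta$ is large. The appendices give a counterexample and a short proof of the corrected statements. The main theorem does not depend on the appendices. The Gaussian results and the online algorithm of [1] are not treated.

## II. Background and Problem Formulation

### A. Ising Models

Let $V=\{1,\dots,p\}$ with $p\ge2$. For $i\in\{1,2\}$, the Ising model on the graph $\mathcal G_i=(V,E_i)$ is

$$\mathbb P_i(\mathbf x)\propto\exp\Big(\sum_{u<v}\lambda_i^{uv}x^ux^v\Big),\qquad \mathbf x\in\{-1,1\}^p. \tag{1}$$

The weights are symmetric and vanish outside $E_i$. For given $0<\lambda\le\vartheta$, they satisfy

$$\lambda_i^{uv}\ge\lambda\ \text{ for } (u,v)\in E_i,\qquad \sum_{v}\lambda_i^{uv}\le\vartheta\ \text{ for } u\in V. \tag{2}$$

### B. Graph Similarity Models and Classes

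Fix $V_{\rm s}\subseteq V$ with $|V_{\rm s}|=q$. Two graphs are *$q$-similar* if they induce the same subgraph on $V_{\rm s}$. We consider two classes of $q$-similar pairs that satisfy (2).

- *Degree-bounded class* $\mathcal I_q^d(\lambda,\vartheta)$. All degrees are at most $d$, where $d\ge1$.
- *Edge-bounded class* $\mathcal I_{q,\gamma}^k(\lambda,\vartheta)$. Each graph has at most $\gamma k$ edges inside $V_{\rm s}$ and at most $\bar\gamma k$ other edges, where $\bar\gamma\triangleq1-\gamma$.

The second class is described as it is used in the proofs of [1]. Remark 1 covers the variant with exactly $\gamma k$ shared edges. We write $\mathcal S_q$ for either class.

### C. Structure Estimation Criterion

A decoder $\psi$ receives $n$ samples from each model, all independent. It knows the class but, unless stated otherwise, not the weights. Its worst-case error is

$$\mathsf P(\mathcal S_q)\triangleq\sup_{\mathcal S_q}\ \mathbb P\big(\psi(\mathbf x_1^n,\mathbf x_2^n)\ne(E_1,E_2)\big). \tag{3}$$

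For $\varepsilon\in(0,1)$, the *sample complexity* $n(q,\varepsilon)$ is the least $n$ for which some decoder has $\mathsf P(\mathcal S_q)\le\varepsilon$. Logarithms are natural.

## III. Main Results

### A. Necessary and Sufficient Conditions

**Theorem 1** (Necessary condition). *Suppose that $\mathcal S_q$ contains $M\ge1$ pairs in which each graph is a single edge of weight $\lambda$. If a decoder has $\mathsf P(\mathcal S_q)\le\varepsilon$, then*

$$n\ge\frac{\log\big((1-\varepsilon)^2M\big)}{2\tanh^2\lambda}. \tag{4}$$

*Proof.* See Section IV. □

For $\varepsilon\le1/2$ and $M\ge16$, this bound is at least $\log M/(4\lambda\tanh\lambda)$. With the $M=\binom q2+\binom{p-q}2^2$ pairs used in [1], it implies the first parts of [1, Theorems 1 and 2].

**Theorem 2** (Sufficient condition). *For all $q,d,k$, and $\gamma$, some decoder has $\mathsf P(\mathcal S_q)\le\varepsilon$ whenever*

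$$n>\frac{16(1+\vartheta)e^{8\vartheta}}{\sinh^2\lambda}\,\log\frac{5p}{\varepsilon}. \tag{5}$$

*Proof.* See Section V. □

### B. Optimal Sample Complexity

**Theorem 3** (Main theorem). *Fix $\varepsilon\in(0,1)$, and let $p\to\infty$ with $\vartheta=O(1)$. Then*

$$n(q,\varepsilon)=\Theta(\lambda^{-2}\log p) \tag{6}$$

*in each of the following cases, with constants independent of $\lambda,d,k$, and $\gamma$:*

1) *the class $\mathcal I_q^d(\lambda,\vartheta)$, for any $q$;*
2) *the class $\mathcal I_{q,\gamma}^k(\lambda,\vartheta)$, if $\gamma k\ge1$ and $q=\Theta(p)$;*
3) *the class $\mathcal I_{q,\gamma}^k(\lambda,\vartheta)$, if $\bar\gamma k\ge1$ and $q<p$.*

*In particular, $n(q,\varepsilon)=\Theta(p^2\log p)$ when $\lambda=\Theta(1/p)$.*

*Proof.* Placing the same edge in both graphs shows that we may take $M=\binom p2$, $\binom q2$, and $p-1$ in the three cases. Now apply (4) and (5), with $\tanh\lambda\le\lambda\le\sinh\lambda$. □

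When $q=\Theta(p)$, these cases omit only the trivial class in which no edge is allowed. Hence Theorem 3 contains [1, Theorem 5]. In that statement $\vartheta$ is treated as a constant, and the regime is written $\lambda=O(1/p)$. Equation (6) gives the rate throughout this regime and shows that it equals $p^2\log p$ exactly when $\lambda=\Theta(1/p)$.

If $(p-q)^2\ge q$, then $\log(p-q)=\Theta(\log p)$. For bounded $\vartheta$, the rate is then $\Theta(d^2\log(p-q))$ when $\lambda=\Theta(1/d)$, and $\Theta(k\log(p-q))$ when $\lambda=\Theta(1/\sqrt k)$. This closes the gaps of $d$ and $k$ in [1, Table I].

### C. Dependence on the Neighborhood Weight

The exponent in (5) is not optimal. The next two results determine the correct one.

**Theorem 4** (Necessary condition for large $\vartheta$). *Let $\vartheta\ge2\lambda$ and $\varepsilon\le1/2$. For the degree-bounded class with $d\ge2$, set $m=\lfloor p/4\rfloor$. For the edge-bounded class, set*

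$$m=\lfloor\min\{\gamma k,q\}/4\rfloor+\lfloor\min\{\bar\gamma k,p-q\}/4\rfloor .$$

*If $m\ge1$ and a decoder has $\mathsf P(\mathcal S_q)\le\varepsilon$, then*

$$n\ge\frac12\,e^{4(\vartheta-\lambda)}\log\frac m{4\varepsilon}. \tag{7}$$

*Proof.* See Appendix A. □

The sample sizes in [1, Theorems 3 and 4] depend on $\lambda$ and $\vartheta$ only through the factor $c_1=2(3e^{2\vartheta}+1)/\sinh^2(\lambda/4)$. They contradict (7) when $\vartheta\to\infty$ with $\varepsilon<1/4$ and the other parameters fixed.

Assuming equal and known weights does not help. For $\vartheta=2\lambda$, every edge in our construction has weight $\lambda$, and (7) grows as $e^{4\lambda}$ while $c_1$ grows as $e^{7\lambda/2}$. The same example contradicts Theorems 3(a) and 4(a) in the arXiv version of [2].

**Theorem 5** (Corrected sufficient conditions). *Set $\kappa\triangleq e^{-4\vartheta}\sinh^2(\lambda/4)$. Some decoder has $\mathsf P(\mathcal S_q)\le\varepsilon$ in each of the following cases.*

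1) *The weight that each pair would carry as an edge is known, each node has at most $N$ possible neighborhoods, and*
$$n\ge\frac1\kappa\log\frac{2pN}\varepsilon. \tag{8}$$
2) *The weights are unknown, all degrees are at most $d$, and*
$$n\ge\frac2\kappa\Big[d\log\Big(p+\frac{2pd\vartheta}\kappa\Big)+\log\frac{2p}\varepsilon\Big]. \tag{9}$$

*Proof.* See Appendix B. □

Part 1 yields the sufficient conditions of [1] with $e^{4\vartheta}$ in place of $e^{2\vartheta}$, as checked in Appendix B. For fixed $\lambda$, $d\ge2$, $p\ge4$, and $\varepsilon<1/4$, the bounds (7) and (9) show that the degree-bounded class has sample complexity $e^{(4+o(1))\vartheta}$ as $\vartheta\to\infty$.

## IV. Proof of the Necessary Condition

Let $\mathbb U$ be the uniform distribution on the data. The model with the single edge $(u,v)$ of weight $\lambda$ has mass function $2^{-p}(1+x^ux^v\tanh\lambda)$. Hence, for each of the $M$ pairs, the likelihood ratio $L$ of the $2n$ samples with respect to $\mathbb U$ satisfies $\mathbb E_{\mathbb U}[L^2]=(1+\tanh^2\lambda)^{2n}$.

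The decision regions of the $M$ pairs are disjoint, so one of them, $D$, has $\mathbb U(D)\le1/M$. For that pair, the Cauchy–Schwarz inequality gives

$$(1-\varepsilon)^2\le\big(\mathbb E_{\mathbb U}[L\,\mathbb 1_D]\big)^2\le\frac{\exp(2n\tanh^2\lambda)}M. \tag{10}$$

Taking logarithms proves Theorem 1. □

**Remark 1.** Suppose that $k$ is fixed and $V_{\rm s}$ must contain exactly $\gamma k\ge1$ edges. Freeze $\gamma k-1$ of them on at most $2k$ nodes, and move the last edge among the other shared nodes. Let $\mathbb U$ be the law of the data under the frozen edges alone. The same proof gives (4) with $M=\binom{q-2k}2$, so (6) still holds for $q=\Theta(p)$.

## V. Proof of the Sufficient Condition

### A. The Decoder

We decode each graph separately with error probability at most $\varepsilon/2$, and drop the index $i$. Write $\hat{\mathbb E}$ for the average over the $n$ samples. For nodes $u\ne v$, let

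$$\mathcal B\triangleq\{\mathbf a\in\mathbb R^p:\ a_u=a_v=0,\ \|\mathbf a\|_1\le\vartheta\},$$

and define

$$f_{\mathbf a,\mathbf b}(\mathbf x)\triangleq x^ux^v\exp\big(-x^u\,\mathbf a\cdot\mathbf x-x^v\,\mathbf b\cdot\mathbf x\big),\qquad T_{uv}\triangleq\max_{\mathbf a\in\mathcal B}\ \min_{\mathbf b\in\mathcal B}\ \hat{\mathbb E}f_{\mathbf a,\mathbf b}. \tag{11}$$

Set $\mu\triangleq e^{-2\vartheta}\sinh\lambda$. The decoder declares $(u,v)$ an edge exactly when $T_{uv}>\mu/2$. If the resulting pair of graphs lies outside the class, it returns an arbitrary member.

### B. Proof of Theorem 2

Let $\mathbf a^*,\mathbf b^*\in\mathcal B$ be the true weights joining $u$ and $v$, respectively, to the nodes of $V\setminus\{u,v\}$.

**Lemma 1** (One correct guess suffices). *Suppose that $\mathbf a=\mathbf a^*$ or $\mathbf b=\mathbf b^*$. Then $\mathbb Ef_{\mathbf a,\mathbf b}=0$ if $(u,v)\notin E$, and $\mathbb Ef_{\mathbf a,\mathbf b}\ge\mu$ if $(u,v)\in E$.*

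*Proof.* By symmetry, assume $\mathbf a=\mathbf a^*$. Condition on the coordinates outside $\{u,v\}$. Then $(X^u,X^v)=(s,t)$ has probability

$$Z^{-1}\exp\big(\lambda^{uv}st+s\,\mathbf a^*\!\cdot\mathbf x+t\,\mathbf b^*\!\cdot\mathbf x\big),$$

where $Z\le4e^{2\vartheta}$ by (2). With $\beta=(\mathbf b^*-\mathbf b)\cdot\mathbf x$, the conditional mean of $f_{\mathbf a^*,\mathbf b}$ is

$$\frac1Z\sum_{s,t=\pm1}st\,e^{\lambda^{uv}st+\beta t}=\frac{4\cosh\beta}Z\,\sinh\lambda^{uv}. \tag{12}$$

This is zero for a non-edge and at least $\mu$ for an edge. □

**Lemma 2** (Uniform accuracy). *Under (5), with probability at least $1-\varepsilon/2$, we have $|(\hat{\mathbb E}-\mathbb E)f_{\mathbf a,\mathbf b}|<\mu/2$ for all $u\ne v$ and all $\mathbf a,\mathbf b\in\mathcal B$.*

*Proof.* Hoeffding's inequality [11] states that an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$. Set $\tau=\sqrt{2\log(5p/\varepsilon)/n}$. There are at most $p^m$ subsets of $V$ of size $m$. Hence

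$$\Big|(\hat{\mathbb E}-\mathbb E)\prod_{w\in S}X^w\Big|\le\tau\sqrt{|S|}\qquad\text{for all }S\subseteq V, \tag{13}$$

except with probability at most $\sum_{m\ge1}2p^m\big(\tfrac{\varepsilon}{5p}\big)^m\le\varepsilon/2$.

Expand the exponential in (11) as a power series. The $m$-th term of $f_{\mathbf a,\mathbf b}$ is a combination of monomials, each involving at most $m+2$ coordinates. The absolute values of its coefficients sum to at most $(2\vartheta)^m/m!$. Since $(x^w)^2=1$, each monomial is covered by (13), and so

$$|(\hat{\mathbb E}-\mathbb E)f_{\mathbf a,\mathbf b}|\le\tau\sum_{m\ge0}\frac{(2\vartheta)^m}{m!}\sqrt{m+2}\le\tau e^{2\vartheta}\sqrt{2\vartheta+2}<\frac\mu2. \tag{14}$$

The second step is Jensen's inequality for a Poisson variable of mean $2\vartheta$, and the third is a rearrangement of (5). □

On the event of Lemma 2, Lemma 1 gives

$$T_{uv}\ge\min_{\mathbf b}\hat{\mathbb E}f_{\mathbf a^*,\mathbf b}>\frac\mu2\quad\text{for every edge,}$$

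$$T_{uv}\le\max_{\mathbf a}\hat{\mathbb E}f_{\mathbf a,\mathbf b^*}<\frac\mu2\quad\text{for every non-edge.}$$

The graph is therefore recovered. A union bound over the two graphs proves Theorem 2. □

## VI. Conclusions

For bounded neighborhood weight, the optimal sample complexity of recovering two structurally similar Ising models follows from the inequality (10), the identity (12), and the deviation bound (14). The rate is $\lambda^{-2}\log p$ regardless of the degree and the number of edges. It is attained without using the similarity of the graphs, so similarity affects only the constant. As the neighborhood weight grows, the correct exponential factor is $e^{4\vartheta}$.

## Appendix A: Proof of Theorem 4

The proof makes precise the intuition, described in [12], that a decoder must wait for rare configurations.

Set $J=\vartheta-\lambda\ge\lambda$. On the nodes $1,2,3,4$, give the edges $(1,2)$ and $(3,4)$ weight $J$. Complete them to a four-cycle with two edges of weight $\lambda$, either $(1,3),(2,4)$ or $(1,4),(2,3)$. Both cycles satisfy (2).

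The two models are isomorphic, so they have the same partition function. Their exponents in (1) differ by $\lambda(x^1-x^2)(x^3-x^4)$. Hence their mass functions agree outside

$$F\triangleq\{x^1\ne x^2,\ x^3\ne x^4\},$$

and $F$ has the same probability $\pi$ under both. In the first model, negating $x^2$ and $x^4$ maps $F$ injectively into its complement and multiplies probabilities by $e^{4J}$. Thus $\pi/(1-\pi)\le e^{-4J}$.

Take $m$ disjoint quadruples of nodes. For the edge-bounded class, take them inside and outside $V_{\rm s}$ according to the two terms defining $m$. Put one of the two cycles on each quadruple by an independent fair coin, and use the resulting model for both graphs. Every such pair belongs to $\mathcal S_q$.

Call a quadruple *blind* if none of its $2n$ samples lies in $F$. Quadruples are blind independently, each with probability

$$r=(1-\pi)^{2n}\ge\exp(-2ne^{-4J}).$$

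Given the data, the coins of the blind quadruples are still independent and fair. If $K$ is their number, then

$$e^{-2\varepsilon}\le1-\varepsilon\le\mathbb E[2^{-K}]=(1-r/2)^m\le e^{-mr/2}.$$

Therefore $r\le4\varepsilon/m$, which gives (7). □

The step that fails in [1] is the separation bound [1, (142)], quoted there from [2]. For fixed $\lambda$, it asserts that distinct graphs have Bhattacharyya distance $\Omega(e^{-2\vartheta})$. The two cycles have distance at most $-\log(1-\pi)\le e^{-4(\vartheta-\lambda)}$.

## Appendix B: Proof of Theorem 5

We maximize the conditional likelihood at each node, as in [13], [14], and separate candidates by flipping one spin, as in [5].

Fix a graph and a node $u$ with true weight vector $\boldsymbol\theta$. A *candidate* is a weight vector $\mathbf w$ with $w_u=0$, nonzero entries at least $\lambda$, and $\|\mathbf w\|_1\le\vartheta$. In part 1, we allow only the possible neighborhoods with their known weights. In part 2, we allow all candidates with at most $d$ nonzero entries. The estimated neighborhood is the support of an allowed candidate that maximizes

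$$L(\mathbf w)\triangleq\prod_{\text{samples }\mathbf x}\frac{\exp(x^u\,\mathbf w\cdot\mathbf x)}{2\cosh(\mathbf w\cdot\mathbf x)}.$$

Let $\mathbf w$ have the wrong support, so that $|w_v-\theta_v|\ge\lambda$ for some $v$. Put $h=\boldsymbol\theta\cdot\mathbf X$, $h'=\mathbf w\cdot\mathbf X$, and $\delta=(h-h')/2$. Given all coordinates but $X^u$, the square root of the one-sample likelihood ratio has mean

$$\frac{\cosh\frac{h+h'}2}{\sqrt{\cosh h\cosh h'}}=\sqrt{1-\frac{\sinh^2\delta}{\cosh h\cosh h'}}\le1-\tfrac12e^{-2\vartheta}\sinh^2\delta. \tag{15}$$

Flipping $X^v$ changes $\delta$ by at least $\lambda$. Each value of $X^v$ has conditional probability at least $e^{-2\vartheta}/2$ given the other coordinates. Hence $|\delta|\ge\lambda/2$ with probability at least $e^{-2\vartheta}/2$, and the expectation of (15) is at most $1-\frac14e^{-4\vartheta}\sinh^2(\lambda/2)\le1-\kappa$. Markov's inequality for $\sqrt{L(\mathbf w)/L(\boldsymbol\theta)}$ now gives

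$$\mathbb P\big(L(\mathbf w)\ge e^{-t}L(\boldsymbol\theta)\big)\le e^{t/2-n\kappa}. \tag{16}$$

*Part 1.* Take $t=0$ and sum over two graphs, $p$ nodes, and $N$ candidates.

*Part 2.* Round each nonzero entry of the maximizer down to the grid $\lambda+\frac\kappa{2d}\{0,1,2,\dots\}$. The result is a candidate with the same support, within $\ell_1$-distance $\kappa/2$. The logarithm of each factor of $L$ is $2$-Lipschitz in $\mathbf w\cdot\mathbf x$, so $\log L$ decreases by at most $n\kappa$. An error therefore implies the event in (16), with $t=n\kappa$, for some grid candidate with the wrong support. There are at most $(p+2pd\vartheta/\kappa)^d$ grid candidates per node, and a union bound gives (9). □

*Comparison with [1].* Replacing $e^{2\vartheta}$ by $e^{4\vartheta}$ makes $c_1\ge6/\kappa$.

- In the degree-bounded class, $N\le p^d$. Condition [1, (20)], which is defined for $q<p$, then requires at least $12d\kappa^{-1}\log(8p/\varepsilon)$ samples and implies (8). Condition [1, (21)] arises only for $p\le5$. Apart from the two-node case $q=1$, it requires at least $6d\kappa^{-1}\log(4/\varepsilon)$ samples and also implies (8).
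- In the edge-bounded class with $q\ge1$, we have $N\le q^{\gamma k}p^{\bar\gamma k}$. Set $R=\max\{(\gamma k+1)\log q,(\bar\gamma k+1)\log p\}$, so that $\log(2pN)\le3R$. In their respective regimes, [1, (24) and (25)] require at least $\kappa^{-1}(18R+\log(1/\varepsilon))$ samples and imply (8). For $q=0$, omit the terms involving $q$.
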